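# A Short Proof of the Efficiency of the Minimum Chi-Square Estimator of a Functional Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gagliardini and Gouriéroux estimate a functional parameter by minimizing a chi-square distance between a constrained family of densities and a kernel estimator. We give a short proof of their theorem that, with an undersmoothing bandwidth, this estimator is nonparametrically efficient for linear forms. The setting is theirs: a smooth density vanishing on the boundary of a cube, an identified family with a Lipschitz derivative in mean square, integrability conditions, and an interior minimum. The proof uses one deterministic inequality and second moments of the kernel estimator. It treats i.i.d. data, Markov data and linear restrictions together. It also dispenses with one of the original regularity conditions, which is incompatible with the others.

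**Keywords:** Minimum Chi-Square, Functional Parameter, Kernel Estimator, Efficiency.

**JEL classification:** C14, C51.

## 1 Introduction

Many models of dependence between risks specify a joint density, or a transition density, up to a function $A$ of one variable. That function may describe a latent factor, generate a copula, or measure the response to a lagged value. The quantities of interest are often linear forms $(g,A)=\int g(v)'A(v)\,dv$.

Gagliardini and Gouriéroux (2007), henceforth GG, estimate $A$ by bringing the model as close as possible to a kernel density estimator in the chi-square sense. Their main theorem, Corollary 15, says that if the bandwidth is small enough to remove the bias, then

$$\sqrt T\,(g,\widehat A_T-A_0)\xrightarrow{d}N\big(0,(g,I^{-1}g)\big),$$

where $I$ is the information operator, and that this variance is the efficiency bound. (We use the numbering of their March 2005 version.) Their proof establishes uniform convergence of the criterion and expands the first order condition with a six-term residual, which is bounded in a separate supplement. It also calls on uniform rates and on a central limit theorem for kernel functionals. The time series case is left to an analogous argument. We know of no other proof.

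The proof given here rests on three observations.

i) The fit at $\widehat A_T$ is at least as good as the fit at $A_0$. This gives consistency and the rate $o_p(T^{-1/4})$ at once.

ii) The fitted residual need not be expanded. It is small, and it is orthogonal to a function close to the score. By the Cauchy–Schwarz inequality, its inner product with the score is of second order.

iii) A given linear form requires the first order condition in only one direction, which is not random. Pointwise mean squared errors then suffice to control the remainder.

Our Assumptions 1–6 follow from those of GG, including a restriction on the parameter set that they make inside their consistency proof. We omit their Assumption A.21, which contradicts their Assumptions A.6, A.7 and A.12. Appendix 2 checks these statements and shows that our assumptions can be met with an infinite-dimensional parameter. The pointwise limit theorems of GG are separate results, and we do not address them.

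The ingredients have a long history. Efficiency of minimum chi-square estimators goes back to Neyman (1949), and efficiency of minimum distance estimators built on a kernel estimator goes back to Beran (1977). Apart from GG, the closest work is Nickl and Pötscher (2010), who use a criterion of the same form with a spline estimator and a finite-dimensional parameter. The role of the rate $T^{-1/4}$ is familiar from Newey (1994). Perturbing an estimator along a Riesz representer is standard for sieves (Shen, 1997; Ai and Chen, 2003). Our Fourier bound for kernel estimators is that of Parzen (1962) and Bierens (1983), and Lemma 2 iii) is an elementary case of the plug-in property (Bickel and Ritov, 2003; Giné and Nickl, 2008). Our contribution is the short route from these ideas to the theorem.

Section 2 sets up the model. Section 3 derives the limit distribution, and Section 4 deduces efficiency. Section 5 covers linear restrictions, and Section 6 concludes. Two lemmas that involve only the data and the kernel are proved in Appendix 1.

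## 2 The model and the information operator

Let $H$ be a closed subspace of the space $L^2(\lambda)$ of square integrable vector-valued functions of one variable, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The parameter ranges over an open subset $\mathcal A$ of $A_0+H$, where $A_0$ is the true value. Without restrictions on the parameter, $H=L^2(\lambda)$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $T$ is always taken large enough.

### 2.1 Sampling frameworks

**Assumption 1:** *The observations $Z_1,\dots,Z_T$ lie in $[0,1]^d$, and one of the following holds.*

*(IID) They are i.i.d. with density $f(z;A_0)$.*

*(TS) $Z_t=(X_t,X_{t-1})$, where $(X_t)$ is a stationary $\beta$-mixing Markov process with transition density $f(x|y)=f(x|y;A_0)\le M<\infty$.*

*The density $f$ of $Z_t$ is of class $C^m$ on the cube, with $m\ge2$. It is positive almost everywhere and vanishes on the boundary.*

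Write $P$ for the law of $Z_t$ and $\|\cdot\|_P$ for the norm of $L^2(P)$. In case (TS), $f_Y$ is the stationary density of $X_t$. The model is described by the likelihood ratios

$$r_A(z)=\frac{f(z;A)}{f(z;A_0)}\quad\text{(IID)},\qquad r_A(x,y)=\frac{f(x|y;A)}{f(x|y;A_0)}\quad\text{(TS)}.$$

### 2.2 Score and information operator

The estimator is sought in a bounded set $\Theta\subset\mathcal A$ containing $A_0$.

**Assumption 2:** *For each $A\in\Theta$ we have $r_A\in L^2(P)$, and there is a bounded operator $S_A:H\to L^2(P)$ such that $S_Au$ is the $L^2(P)$-derivative of $t\mapsto r_{A+tu}$ at $0$ whenever $A+tu\in\Theta$ for all small $|t|$. The score $S=S_{A_0}$ is also the Hadamard derivative of $A\mapsto\log r_A\in L^2(P)$ at $A_0$. For $A\in\Theta$,*

$$\|r_A-1-S(A-A_0)\|_P\le C\|A-A_0\|^2,\qquad \|S_A-S\|\le C\|A-A_0\|.$$

The score is centred:

$$E[Su(Z_t)]=0\quad\text{(IID)},\qquad E[Su(Z_t)\mid X_{t-1}]=0\quad\text{(TS)}.\tag{1}$$

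Indeed, by Jensen's inequality $\log r_{A_0+tu}$ has nonpositive (conditional) mean. Divide by $t$, let $t\downarrow0$, and apply the result to both $u$ and $-u$.

The information operator is $I=S^*S$. In case (TS) it is the operator that GG denote by $I_{X|Y}$.

**Assumption 3:** *There is $\kappa>0$ such that $(u,Iu)\ge\kappa\|u\|^2$ on $H$. For every $\varepsilon>0$, $\|r_A-1\|_P$ is bounded away from zero on $\{A\in\Theta:\|A-A_0\|\ge\varepsilon\}$.*

**Assumption 4:** *For some $p>1$, the functions $r_A^2f$, $A\in\Theta$, and $(Su)^2f$, $\|u\|\le1$, form a bounded subset of $L^p([0,1]^d)$.*

## 3 Minimum chi-square estimator

### 3.1 Definition of the estimator

For $w\in\mathbb R^k$ put $K_h(w)=\prod_{i=1}^k h^{-1}K(w_i/h)$. The kernel estimators are

$$\widehat f(z)=\frac1T\sum_{t=1}^TK_h(z-Z_t),\qquad \widehat f_Y(y)=\frac1T\sum_{t=1}^TK_h(y-X_{t-1}).$$

**Assumption 5:** *i) $K$ is of class $C^1$ with $K,K'\in L^2(\mathbb R)$. Moreover $\int(1+|s|^m)|K(s)|\,ds<\infty$, $\int K=1$, and $\int s^jK(s)\,ds=0$ for $0<j<m$.*

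*ii) $h=c_TT^{-\alpha}$, where $c_T$ has a positive limit and $1/(4m)<\alpha<1/(2d)$.*

*iii) The nonrandom weight $\omega_T$ takes values in $[0,1]$ and tends to $1$ in Lebesgue measure on the cube. It vanishes outside $\Omega_T=\{f\ge\ell_T\}$, where $\ell_T=c(\log T)^{-\gamma}$ and $\gamma>0$.*

The criteria of GG in the two frameworks are

$$Q_T(A)=\int\frac{[\widehat f(z)-f(z;A)]^2}{\widehat f(z)}\,\omega_T\,dz,\qquad Q_T(A)=\iint\frac{[\widehat f(x|y)-f(x|y;A)]^2}{\widehat f(x|y)}\,\omega_T\,\widehat f_Y(y)\,dx\,dy,$$

where $\widehat f(x|y)=\widehat f(x,y)/\widehat f_Y(y)$. Put $a=\widehat f/f$. Put $b=1$ in case (IID) and $b=\widehat f_Y/f_Y$ in case (TS). Both criteria then take the form

$$Q_T(A)=\int\frac{(a-b\,r_A)^2}{a}\,\omega_T\,dP.\tag{2}$$

**Assumption 6:** *With probability approaching one, $\widehat A_T$ minimizes $Q_T$ over $\Theta$, and for every $u\in H$ we have $\widehat A_T+tu\in\Theta$ for all small $|t|$.*

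The next two lemmas contain all that we need to know about the data and the kernel estimators.

**Lemma 1:** *Under Assumption 1, $\operatorname{Var}\big(\sum_{t=1}^Tv(Z_t)\big)\le CT\|v\|_P^2$ for every $v\in L^2(P)$.*

**Lemma 2:** *Let Assumptions 1 and 5 hold. Let $(q,\widehat q,W_t)$ stand for $(f,\widehat f,Z_t)$ or, in case (TS), for $(f_Y,\widehat f_Y,X_{t-1})$. Let $G_T=\{q\ge c\ell_T\}$ for any fixed $c>0$. Then:*

*i) $\sup_{G_T}|E\widehat q/q-1|=O(h^m\ell_T^{-m-1})$ and $\sup_{G_T}E(\widehat q/q-1)^2=o(T^{-1/2})$;*

*ii) $\sup_{G_T}|\widehat q/q-1|\xrightarrow{p}0$;*

*iii) if nonrandom functions $v_T$ vanish outside $G_T$ and converge to $v$ in $L^2(q)$, then*

$$\sqrt T\int(\widehat q-E\widehat q)\,v_T\,dw=\frac1{\sqrt T}\sum_{t=1}^T\big[v(W_t)-Ev(W_t)\big]+o_p(1).$$

**Proof.** See Appendix 1. ∎

In case (TS) we have $f\le Mf_Y$, so $f_Y\ge\ell_T/M$ on $\Omega_T$. Lemma 2 therefore applies to both $a$ and $b$ on $\Omega_T$.

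Let $\mathcal E_T$ be the event on which the properties in Assumption 6 hold and $1/2\le a,b\le2$ on $\Omega_T$. Its probability tends to one by Lemma 2 ii). Define

$$\langle v,w\rangle_T=\int vw\,\omega_T\,dP,\qquad\|v\|_T^2=\langle v,v\rangle_T,\qquad\eta=|a-1|+|b-1|.$$

For nonrandom $v$, Fubini's theorem gives $E\|\eta v\|_T^2\le\|v\|_P^2\sup_{\Omega_T}E\eta^2$. Hence, by Lemma 2 i),

$$\|\eta v_T\|_T=o_p(T^{-1/4})\quad\text{for every nonrandom sequence }v_T\text{ bounded in }L^2(P).\tag{3}$$

### 3.2 Consistency of the estimator

The trimmed information operator $I_T=S^*\omega_TS$ is nonrandom and satisfies $(u,I_Tu)=\|Su\|_T^2$. Let $p'$ be the exponent conjugate to $p$, and let $\tau_T=\|1-\omega_T\|_{L^{p'}}$, which tends to zero. Hölder's inequality and Assumption 4 give

$$\|I-I_T\|\le C\tau_T,\qquad \sup_{A\in\Theta}\big(\|r_A-1\|_P^2-\|r_A-1\|_T^2\big)\le C\tau_T.\tag{4}$$

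In particular $I_T\ge\kappa/2$, and $I_T^{-1}\to I^{-1}$. It also follows that

$$\|A-A_0\|\le C\|r_A-1\|_T,\qquad A\in\Theta.\tag{5}$$

On a small fixed ball around $A_0$, this holds because Assumption 2 gives $\|r_A-1\|_T\ge\sqrt{\kappa/2}\,\|A-A_0\|-C\|A-A_0\|^2$. Outside that ball, the left side of (5) is bounded, while the right side is bounded away from zero by Assumption 3 and (4).

Write $\delta=\widehat A_T-A_0$, $\widehat r=r_{\widehat A_T}$ and $\widehat S=S_{\widehat A_T}$. The fitted residual is $e=a-b\widehat r$.

**Proposition 3:** *Under Assumptions 1–6, on $\mathcal E_T$,*

$$\|e\|_T+\|\widehat r-1\|_T+\|\delta\|\le C\|\eta\|_T.$$

*In particular $\|\widehat A_T-A_0\|=o_p(T^{-1/4})$.*

**Proof.** By (2),

$$\tfrac12\|e\|_T^2\le Q_T(\widehat A_T)\le Q_T(A_0)\le2\|\eta\|_T^2 .$$

Since $b(\widehat r-1)=(a-b)-e$, we obtain $\|\widehat r-1\|_T\le6\|\eta\|_T$. Now apply (5), and then (3) with $v_T=1$. ∎

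This proof uses only the minimizing property of $\widehat A_T$. The second half of Assumption 6 is therefore automatic when $A_0$ is interior to $\Theta$.

### 3.3 Asymptotic expansion

Define the efficient score $\psi_T\in H$ by $(u,\psi_T)=\langle a-b,Su\rangle_T$ for $u\in H$.

**Proposition 4:** *Under Assumptions 1–6, on $\mathcal E_T$ and for every $u\in H$,*

$$\big|(u,I_T\delta-\psi_T)\big|\le C\|\eta\|_T\big(\|\eta\,Su\|_T+\|\eta\|_T\|u\|\big).\tag{6}$$

**Proof.** Let $R=\widehat r-1-S\delta$. The definitions give the identity $(a-b)-S\delta=e+R+(b-1)(\widehat r-1)$. Taking the inner product with $Su$,

$$(u,\psi_T-I_T\delta)=\langle e,Su\rangle_T+\langle R,Su\rangle_T+\langle\widehat r-1,(b-1)Su\rangle_T.\tag{7}$$

The last two terms are at most $C\|\delta\|^2\|u\|$ and $\|\widehat r-1\|_T\|\eta Su\|_T$ in absolute value.

For the first term, differentiate $t\mapsto Q_T(\widehat A_T+tu)$ at its minimum $t=0$. This gives $\langle e,(b/a)\widehat Su\rangle_T=0$. Subtracting this zero,

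$$|\langle e,Su\rangle_T|=\Big|\Big\langle e,\ \frac{a-b}{a}\,Su+\frac ba\,(S-\widehat S)u\Big\rangle_T\Big|\le C\|e\|_T\big(\|\eta Su\|_T+\|\delta\|\,\|u\|\big).$$

Proposition 3 turns each of these three bounds into the right side of (6). ∎

### 3.4 Asymptotic distribution of linear forms

**Proposition 5:** *Let Assumptions 1–6 hold, let $g\in H$, and put $\mu_T=(g,I_T^{-1}E\psi_T)$. Then $\mu_T=O(h^m\ell_T^{-m-1})$, and*

$$\sqrt T\big[(g,\widehat A_T-A_0)-\mu_T\big]=\frac1{\sqrt T}\sum_{t=1}^T(SI^{-1}g)(Z_t)+o_p(1)\xrightarrow{d}N\big(0,(g,I^{-1}g)\big).$$

*If $\|I-I_T\|=O(T^{-1/4})$, the same holds with $I$ in place of $I_T$ in $\mu_T$.*

**Proof.** The direction $u_T=I_T^{-1}g$ is nonrandom and converges to $I^{-1}g$. By (6) and (3),

$$(g,\delta)=(u_T,I_T\delta)=(u_T,\psi_T)+o_p(T^{-1/2}).$$

The mean of $(u_T,\psi_T)$ is $\mu_T$. Its order follows from Lemma 2 i), which gives

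$$\|E\psi_T\|\le\|S\|\sup_{\Omega_T}|E(a-b)|=O(h^m\ell_T^{-m-1})=o(T^{-1/4}).$$

This bound also proves the last sentence of the proposition, since $\|I_T^{-1}-I^{-1}\|\le C\|I-I_T\|$.

Put $v_T=\omega_TSu_T$ and $v=SI^{-1}g$. By dominated convergence, $v_T\to v$ in $L^2(P)$. We have

$$(u_T,\psi_T)-\mu_T=\int(\widehat f-E\widehat f)\,v_T\,dz-\int(\widehat f_Y-E\widehat f_Y)\,\bar v_T\,dy,$$

where $\bar v_T(y)=\int v_T(x,y)f(x|y)\,dx$ and the second integral is present only in case (TS). The function $\bar v_T$ vanishes outside $\{f_Y\ge\ell_T/M\}$, and by (1) it tends to $0$ in $L^2(f_Y)$. Applying Lemma 2 iii) to each integral gives the stated expansion.

By (1), the variables $v(Z_t)$ are stationary ergodic martingale differences, with variance $\|v\|_P^2=(g,I^{-1}g)$. For any square integrable sequence of this kind, the sum divided by $\sqrt T$ converges in law to the centred normal distribution with the same variance (Billingsley, 1961). ∎

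## 4 Nonparametric efficiency for linear forms

### 4.1 The efficiency bound

Following Stein (1956) and GG, consider the submodels $\theta\mapsto A(\theta)$ that pass through $A_0$, are differentiable there, and are normalized by $(g,A(\theta))=\theta$. The efficiency bound $B(g)$ is the largest of their Cramér–Rao bounds per observation. We repeat the short computation of GG for completeness.

**Proposition 6:** *Under Assumptions 1–3, $B(g)=(g,I^{-1}g)$ for every nonzero $g\in H$.*

**Proof.** A submodel with tangent vector $u$ at $A_0$ satisfies $(g,u)=1$ and has score $Su$. In case (TS) the scores at different dates are uncorrelated, by (1). In both frameworks the Cramér–Rao bound is therefore $1/(u,Iu)$. The Cauchy–Schwarz inequality gives

$$1=(g,u)^2\le(g,I^{-1}g)(u,Iu).$$

Equality holds for the line through $A_0$ with direction $u=I^{-1}g/(g,I^{-1}g)$. ∎

### 4.2 Efficiency of the minimum chi-square estimator

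**Theorem 7:** *Let Assumptions 1–6 hold, in either framework, and let $h=o(T^{-1/(2m)})$. Then for every nonzero $g\in H$,*

$$\sqrt T\,(g,\widehat A_T-A_0)\xrightarrow{d}N\big(0,B(g)\big).$$

*That is, $\widehat A_T$ is nonparametrically efficient for linear forms.*

**Proof.** Under Assumption 5 ii), the bandwidth condition means $\alpha>1/(2m)$. Hence $\sqrt T\,h^m\ell_T^{-m-1}\to0$, so $\sqrt T\mu_T\to0$. The result follows from Propositions 5 and 6. ∎

## 5 Constrained estimation

Suppose the parameter is subject to restrictions $(g_i,A)=k_i$, $i=1,\dots,n$. Take $H=\{g_1,\dots,g_n\}^\perp$, with orthogonal projector $P_H$. Our operator $I$ is then the restricted information operator $I_H$ of GG.

For any $g\in L^2(\lambda)$ and $A\in A_0+H$ we have $(g,A-A_0)=(P_Hg,A-A_0)$. Applying Theorem 7 to $P_Hg$ shows that, under its assumptions, the limit variance and the efficiency bound both equal $(g,P_HI_H^{-1}P_Hg)$. This is the efficiency statement of Section 6 of GG.

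## 6 Concluding remarks

The model enters the proof through the comparison $Q_T(\widehat A_T)\le Q_T(A_0)$ and the identity (7). The data enter through the variance bound of Lemma 1 and a classical central limit theorem.

No uniform rate for the kernel estimator is needed. If one is available, it gives more: taking the supremum over $\|u\|\le1$ in (6) yields $\|I_T\delta-\psi_T\|\le C\sup_{\Omega_T}\eta^2$ on $\mathcal E_T$. A uniform rate $o_p(T^{-1/4})$ thus gives an expansion in norm with remainder $o_p(T^{-1/2})$, as in Proposition 4 i) of GG.

Assumptions 2 and 4 are inherited from GG and are strong. We have not verified them for the particular copula families that GG discuss.

## Appendix 1: Kernel estimators

### A.1.1 Proof of Lemma 1

Only case (TS) needs an argument. Let $\Pi w(y)=\int w(x)f(x|y)\,dx$ be the transition operator on $L^2(f_Y)$, which is a contraction. It is Hilbert–Schmidt, and hence compact, because

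$$\iint\Big(\frac{f(x|y)}{f_Y(x)}\Big)^2f_Y(x)f_Y(y)\,dx\,dy\le M\iint\frac{f(x,y)}{f_Y(x)}\,dy\,dx=M.$$

Let $\Pi_0$ be its restriction to centred functions. For bounded centred $w$, the mixing coefficients $\beta_j$ satisfy

$$E\big[(\Pi_0^jw)(X_0)^2\big]\le2\beta_j\sup|w|^2\to0 .$$

By density, $\Pi_0^j\to0$ strongly. By compactness, $\|\Pi_0^j\Pi_0\|\to0$. The norms $\|\Pi_0^j\|$ are submultiplicative, so they decay geometrically.

For centred $v$, put $\bar v(y)=E[v(Z_1)\mid X_0=y]$. For $j\ge1$, the Markov property gives

$$|E[v(Z_0)v(Z_j)]|=\big|E\big[v(Z_0)\,(\Pi_0^{j-1}\bar v)(X_0)\big]\big|\le\|\Pi_0^{j-1}\|\,\|v\|_P^2 .$$

Summing over $j$ completes the proof. ∎

### A.1.2 Proof of Lemma 2

In both cases $q$ is a $C^m$ density on $[0,1]^k$, with $k\le d$, which is positive almost everywhere and vanishes on the boundary. Extended by zero, it is bounded and Lipschitz on $\mathbb R^k$. Points of $G_T$ are therefore at distance at least $c\ell_T$ from the boundary.

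i) Let $w\in G_T$. The difference between $q(w+s)$ and the Taylor polynomial of degree $m-1$ at $w$ is at most $C(|s|/\ell_T)^m$ for every $s\in\mathbb R^k$. For $|s|<c\ell_T$ this is Taylor's theorem. For larger $s$ it holds because both terms are $O(1+|s|^{m-1})$. The moment conditions on $K$ and Lemma 1 now give

$$|E\widehat q(w)-q(w)|\le C(h/\ell_T)^m,\qquad\operatorname{Var}\widehat q(w)\le C/(Th^d).$$

Divide by $q(w)$ and $q(w)^2$ respectively. Since $1/(4m)<\alpha<1/(2d)$, both $h^{2m}$ and $1/(Th^d)$ are smaller than $T^{-1/2}$ by a power of $T$, which absorbs the logarithms.

ii) Since $K,K'\in L^2$, the Fourier transform of $K$ is integrable. Hence $K_h(w)=\int e^{i\xi\cdot w}\phi(h\xi)\,d\xi$ for some $\phi\in L^1(\mathbb R^k)$. By Lemma 1,

$$E\sup_w|\widehat q(w)-E\widehat q(w)|\le\int|\phi(h\xi)|\;E\Big|\frac1T\sum_{t=1}^Te^{-i\xi\cdot W_t}-Ee^{-i\xi\cdot W_1}\Big|\,d\xi\le\frac{C}{\sqrt T\,h^d}=o(\ell_T).$$

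Together with the bias bound in i), this proves ii).

iii) Put $\mathcal Kv(s)=\int K_h(w-s)v(w)\,dw$, so that $\int\widehat q\,v_T=T^{-1}\sum_t\mathcal Kv_T(W_t)$. By Lemma 1 it suffices to show that $\mathcal Kv_T\to v$ in $L^2(q)$, whose norm we denote by $\|\cdot\|_q$.

Since $q$ is Lipschitz and $h=o(\ell_T)$, we have $|K_h|*q\le C(q+h)\le Cq$ on $G_T$. For any function $\varphi$ vanishing outside $G_T$, the Cauchy–Schwarz inequality then gives

$$\|\mathcal K\varphi\|_q^2\le C\int\varphi^2\,(|K_h|*q)\,dw\le C\|\varphi\|_q^2.\tag{a.1}$$

Let $v^\circ$ be bounded and vanish outside the cube. Then $v^\circ1_{G_T}\to v^\circ$ in $L^2(dw)$. Because $K_h$ is an approximate identity, $\mathcal K(v^\circ1_{G_T})\to v^\circ$ in $L^2(dw)$, and hence in $L^2(q)$. Applying (a.1) to $\varphi=(v_T-v^\circ)1_{G_T}$, we get

$$\limsup_T\|\mathcal Kv_T-v\|_q\le C\|v-v^\circ\|_q .$$

The right side can be made arbitrarily small. ∎

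## Appendix 2: Regularity conditions

Nothing in this appendix is used in the proofs above.

### A.2.1 Comparison with the assumptions of GG

Our assumptions follow from theirs as shown below.

| Here | In GG | Comment |
|---|---|---|
| 1 | A.5–A.8, A.11, A.12 | In case (TS), A.8 at lag two bounds $f(x\vert y)f(y\vert w)$. Integrating over $x$ bounds the transition density. |
| 2 | A.2, A.13–A.15, A.19 | The quadratic bound near $A_0$ extends to $\Theta$ because $\Theta$ and $\{r_A\}$ are bounded. |
| 3 | A.17 and the restriction below | |
| 4 | A.14, A.20 | In case (TS), multiply by the bounded density $f_Y$. |
| 5 | A.7, A.9–A.12 | Kernel moments are read as absolutely convergent. Our interval for $\alpha$ contains theirs. |
| 6 | A.18 | Both presuppose that a minimizer exists. |

In proving their Lemma A.2 iv), GG take $\Theta$ to lie in a small ball around $A_0$. This implies the second half of Assumption 3, since $\|r_A-1\|_P\ge\sqrt\kappa\,\|A-A_0\|-C\|A-A_0\|^2$. Some global condition of this kind is needed: for instance, the copula density $1+A(u)A(v)$ does not distinguish $A$ from $-A$.

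Proposition 5 corresponds to the statements on linear forms in their Propositions 11 and 13. There are two differences in the centring, and neither affects Theorem 7.

i) GG centre with $I$ rather than $I_T$. Their Assumption A.21 gives $\tau_T=o(T^{-1/4})$, so this version follows from (4) and the last sentence of Proposition 5.

ii) In case (IID), our $\psi_T$ is theirs. In case (TS), theirs has $(a-b)/b$ in place of $a-b$. We use the linearized form because $\widehat f_Y$ can vanish, so that the ratio need not have an expectation.

### A.2.2 Two steps of the original argument that we avoid

**Assumption A.21.** By A.6, $f(z)$ is at most a constant times the distance from $z$ to the boundary. By A.7 and A.12, the weight must then vanish on a boundary strip whose width is at least of order $(\log T)^{-\gamma}$. But A.21 requires the weight to equal one outside a set of measure $O(T^{-\beta_2})$ with $\beta_2>0$. These conditions cannot hold together. Because we invert $I_T$ instead of replacing it by $I$, we need no rate for the trimming.

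**Lemma A.4 i).** This lemma asserts that $\|\delta\|=O_p(T^{-1/2}+h^m)$. It is obtained by taking a supremum over $g$ in a bound proved for each fixed $g$. Under the assumptions of Theorem 7, the assertion fails when $H$ is infinite-dimensional. For orthonormal $g_1,\dots,g_n$ we have $T\|\delta\|^2\ge\sum_jT(g_j,\delta)^2$. By Proposition 5, the limit law of this sum dominates $\chi_n^2/\|I\|$, and $n$ is arbitrary. The slower rate of Proposition 3 is all that efficiency requires.

### A.2.3 The assumptions can be satisfied

Let $f$ be a $C^m$ density that is positive inside the cube and zero on its boundary, with $m>d$. Choose $K$, $h$ and $\omega_T$ as in Assumption 5, with $\alpha>1/(2m)$.

Let $F$ be the distribution function of the first coordinate, and let $\varepsilon_j(z)=\pm1$ encode the $j$-th binary digit of $F(z_1)$. Under $P$, the $\varepsilon_j$ are independent symmetric signs. Write $A_j$ for the coordinates of $A$ in an orthonormal basis of $H=L^2(\lambda)$. In case (IID), take

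$$A_0=0,\qquad\mathcal A=\{\|A\|<1\},\qquad\Theta=\{\|A\|\le\tfrac12\},\qquad r_A=\prod_{j\ge1}(1+A_j\varepsilon_j).$$

Each $r_Af$ is a density, and $\log r_A=\sum_jA_j\varepsilon_j+O(\|A\|^2)$ on $\Theta$. The part of $r_A$ of degree $n$ in $A$ has norm at most $\|A\|^n/\sqrt{n!}$, so $A\mapsto r_A$ has a bounded second derivative on $\Theta$. This gives Assumption 2, with $Su=\sum_ju_j\varepsilon_j$.

Assumption 3 holds because $I$ is the identity and $\|r_A-1\|_P\ge\|A\|$. Assumption 4 holds with $p=2$, because $Er_A^4\le e^{7\|A\|^2}$ and $E(Su)^4\le3\|u\|^4$.

Finally, $\Theta$ is weakly compact and $A\mapsto r_A$ is weakly continuous on it. When $\widehat f>0$ on $\Omega_T$, the criterion (2) is convex and continuous in $r_A$, so it attains its minimum. Since $A_0$ is interior to $\Theta$, Assumption 6 follows from the remark after Proposition 3.
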